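# Budgeted Maximum Coverage with Overlapping Costs: How Much Can a Test of the Overlap Condition Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

To monitor a medical listserv, Curtis, Pemmaraju and Polgreen select users who take part in many important threads and in few unimportant ones. They prove that a greedy algorithm for this problem, called BMOC, has a constant approximation factor under an *overlap condition*. The condition consists of exponentially many inequalities, and they check those for pairs and triples of users.

We determine what such checks can establish when every important thread has at most $k$ participants, for fixed $k\ge3$. Let $\Gamma_k=\lfloor (k+1)^2/4\rfloor/k$. If all pairs pass throughout the greedy run, then greedy together with an enumeration of small sets is within a factor $\Gamma_k+3$ of optimal. This is best possible up to the additive 3. Checking all sets of up to $n^{1-\varepsilon}$ of the $n$ users certifies no factor below $\Gamma_k$. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, neither does any polynomial-time search for a violated inequality. Assuming a version of the Small-Set Expansion Hypothesis, neither does any polynomial-time test that accepts all instances satisfying the condition.

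## 1 Introduction

The Emerging Infections Network (EIN) runs a listserv on which specialists discuss infectious diseases. Curtis, Pemmaraju and Polgreen [5] proposed to follow it by tracking a few users and reading only the threads that these users join early. A set $S$ of users earns a reward $r(S)$, the number of important threads it touches. It pays a cost $c(S)$, the number of unimportant threads it touches. *Budgeted Maximization with Overlapping Costs* (BMOC) asks for the largest reward subject to $c(S)\le B$.

With additive costs this is budgeted maximum coverage, which has a constant-factor greedy algorithm [12]. Overlapping costs make it much harder. BMOC contains densest $k$-subgraph [5], which is hard to approximate within almost polynomial factors under the Exponential Time Hypothesis [14]. Iyer and Bilmes [9] give bicriteria algorithms and oracle lower bounds for general submodular budgets. Guarantees are also known when each unimportant thread has few participants [1, 7].

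Curtis et al. explain the success of greedy on their data by the *overlap condition*. It requires that, at each stage of the greedy run and within every set of users, the average degree of important threads be at least $\alpha$ times that of unimportant threads. Greedy then obtains a $\frac12(1-e^{-\alpha})$ fraction of the optimum [5, Theorem 3.2]. As evidence for the condition, they evaluate it with $\alpha=1$ on all pairs and triples in the initial graph [5, Table 1].

Does a check of this kind prove anything about greedy? Would it help to check larger sets, or to choose the sets more cleverly? The answers depend on the largest number $k$ of participants in an important thread. This is a natural parameter, because only early posters count as participants. A bound on $k$ alone does not make BMOC easy, since the densest subgraph instances of [5] have $k=1$.

**1.1 Results** Put
$$\Gamma=\Gamma_k=\frac1k\left\lfloor\frac{(k+1)^2}{4}\right\rfloor,\qquad \gamma=1/\Gamma .$$
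Let Greedy⁺ return the better of the greedy solution and the best feasible set of at most $2k^2$ users. We prove the following for every fixed $k\ge3$.

- If all pairs pass at every stage, then the guarantee of [5] holds with $\alpha=\gamma$, and Greedy⁺ is within a factor $\Gamma+3$ of optimal (Theorem 3.1). Unimportant threads may have any size.
- There are instances in which all sets of up to $|U|^{1-\varepsilon}$ users pass, yet Greedy⁺ loses a factor arbitrarily close to $\Gamma$. Under the Unique Games Conjecture (UGC), it is NP-hard to achieve a factor below $\Gamma$ on instances passing this check (Theorem 5.1).
- Under UGC and $\mathrm P\neq\mathrm{NP}$, no polynomial-time search for a failing set certifies a factor below $\Gamma$ (Theorem 5.2).
- Under the Small-Set Expansion Hypothesis, in the form stated in Section 5.2, the same holds for arbitrary polynomial-time tests of the condition (Theorem 5.3).

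Thus the full condition gives a factor independent of $k$, while under these assumptions its efficiently testable part gives $k/4+O(1)$. Pairs already attain this. A proof of UGC appeared in a 2026 preprint [17]; we keep the assumption explicit.

We know of no earlier result on testing the overlap condition. The closest in spirit are the hardness results for certifying hypercontractivity [4] and the conditions used in robust estimation [8]. Coverage functions that agree on small sets and differ on large ones appear in [3].

Our upper bound applies Kwerel's second-order Bonferroni inequality [13] to the level sets of the reward-to-cost ratio. Our lower bounds use a dictatorship test with matching moments, as in [2, 6], analysed by the replacement method of [15]. The main difficulty is that the overlap condition is an exact inequality about *every* set, however small, while such tests have additive error. We bound the error by a small multiple of a quadratic form, and then cancel it with important threads that have two participants.

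## 2 The Reward-Cost Model and Its Tests

An instance consists of a bipartite graph $G$ between users $U$ and threads $T^+\cup T^-$, and a budget $B>0$. For $X\subseteq U$, the values $r(X)$ and $c(X)$ count the neighbours of $X$ in $T^+$ and $T^-$. We write $r(S,u)=r(S\cup\{u\})-r(S)$, and likewise $c(S,u)$. The optimal reward is $OPT$. An instance is *$k$-bounded* if every thread in $T^+$ has degree at most $k$.

The algorithm Greedy of [5] returns the better of two solutions. GreedyRatio repeatedly adds a user of largest ratio $r(S,u)/c(S,u)$ among those that fit in the budget. GreedyReward does the same with $r(S,u)$. A zero denominator gives ratio $+\infty$, and ties are broken by any fixed rule. Let $S_i$ consist of the first $i$ users selected by GreedyRatio, and let $G_i$ be $G$ with these users and their threads deleted.

**2.1 Passing Sets** Put $\bar r(X)=\sum_{u\in X}r(u)$ and $\bar c(X)=\sum_{u\in X}c(u)$. The two average degrees in the overlap condition are $\bar r(X)/r(X)$ and $\bar c(X)/c(X)$. Clearing denominators, we say that $X$ *passes* if
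$$\bar c(X)\,\big(\bar r(X)-r(X)\big)\ \ge\ \bar r(X)\,\big(\bar c(X)-c(X)\big), \tag{2.1}$$
and that it *fails* otherwise. From now on, the *overlap condition* means that every set passes in every $G_i$. This is the condition of [5] with $\alpha=1$.

Let $o^+_{uv}$ and $o^-_{uv}$ count the important and unimportant threads shared by $u$ and $v$. The pair $\{u,v\}$ passes exactly when
$$(c(u)+c(v))\,o^+_{uv}\ \ge\ (r(u)+r(v))\,o^-_{uv}. \tag{2.2}$$

**2.2 Tests** Fix $k\ge 3$. A *test* is a deterministic polynomial-time algorithm that accepts every $k$-bounded instance satisfying the overlap condition. It is a *witness test* if, whenever it rejects, it outputs an index $i$ and a set that fails in $G_i$. The *pair test* is the witness test that checks (2.2) in every $G_i$.

A test *certifies factor $F$* if Greedy⁺ earns at least $OPT/F$ on every $k$-bounded instance that the test accepts. Greedy⁺ is never worse than Greedy, so our lower bounds also apply to Greedy.

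## 3 A Greedy Guarantee from Pairs

Let $d_X(t)$ be the number of participants of thread $t$ that lie in $X$.

**Lemma 3.1.** *In a $k$-bounded instance, suppose that all pairs in $X$ pass and that $r(u)\le\lambda c(u)$ for all $u\in X$, where $\lambda\geq0$. Then $r(X)\le\Gamma\lambda\, c(X)$.*

*Proof.* Users of cost zero have reward zero and can be dropped. Put $\lambda_u=r(u)/c(u)$ and $X_s=\{u\in X:\lambda_u>s\}$. By (2.2), $o^+_{uv}\ge\min(\lambda_u,\lambda_v)\,o^-_{uv}$. The function
$$\varphi(d)=d-\frac2k\binom d2=\frac{d(k+1-d)}k$$
vanishes at $0$, is at least $1$ for $1\le d\le k$, and is at most $\Gamma$ at every integer. Therefore
$$\begin{aligned}
r(X)&\le\sum_{t\in T^+}\varphi(d_X(t))=\sum_{u\in X}r(u)-\frac2k\sum_{\{u,v\}\subseteq X}o^+_{uv}\\
&\le\int_0^\lambda\Big(\sum_{u\in X_s}c(u)-\frac2k\sum_{\{u,v\}\subseteq X_s}o^-_{uv}\Big)\,ds\\
&=\int_0^\lambda\sum_{t\in T^-}\varphi(d_{X_s}(t))\,ds\ \le\ \lambda\Gamma c(X).\qquad\square
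\end{aligned}$$

**Lemma 3.2.** *In a $k$-bounded instance, suppose that all pairs in $X$ pass and that $r(u)>0$ for all $u\in X$. Then $\bar c(X)\le(2k-1)c(X)$.*

*Proof.* By (2.2), $o^-_{uv}\le o^+_{uv}\big(c(u)/r(u)+c(v)/r(v)\big)$. Also $\sum_{v\ne u}o^+_{uv}\le(k-1)r(u)$. Summing over the pairs in $X$ gives
$$\sum_{t\in T^-}\binom{d_X(t)}2\le(k-1)\bar c(X).$$
Since $\sum_{t\in T^-}d_X(t)=\bar c(X)$, we get $\sum_{t\in T^-}d_X(t)^2\le(2k-1)\bar c(X)$. Cauchy–Schwarz now gives $\bar c(X)^2\le c(X)\cdot(2k-1)\bar c(X)$. $\square$

**Theorem 3.1.** *Suppose that the pair test accepts a $k$-bounded instance.*

*(a) Greedy earns at least $\frac12(1-e^{-\gamma})\,OPT$.*

*(b) If every user costs at most $\varepsilon B$, Greedy earns at least $(1-e^{-(1-\varepsilon)\gamma})\,OPT$.*

*(c) Greedy⁺ earns at least $OPT/(\Gamma+3)$.*

*Proof.* We use the recurrence of [12, 5]. Let $X$ be any feasible set. If GreedyRatio selects all of $X$, it earns at least $r(X)$, which suffices below. Otherwise, let $x_i$ be a user of largest ratio in $X\setminus S_i$, measured in $G_i$. Let $\ell$ be the first index with $c(S_\ell\cup\{x_\ell\})>B$. For $i<\ell$, let $u_{i+1}$ be the user added to $S_i$, and put $u_{\ell+1}=x_\ell$.

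For each $i\le\ell$, the ratio of $u_{i+1}$ is at least that of $x_i$. In $G_i$, the set $X\setminus S_i$ has reward at least $r(X)-r(S_i)$ and cost at most $B$. Lemma 3.1 gives
$$r(S_i,u_{i+1})\ge\gamma\,\frac{c(S_i,u_{i+1})}B\,\big(r(X)-r(S_i)\big), \tag{3.1}$$
an inequality that is trivial when $c(S_i,u_{i+1})=0$. Iterating and using $1-y\le e^{-y}$, we obtain
$$r(S_\ell)\ge(1-e^{-\gamma c(S_\ell)/B})\,r(X),\qquad r(S_\ell)+r(x_\ell)\ge(1-e^{-\gamma})\,r(X).$$
GreedyReward earns at least $r(x_\ell)$, which proves (a). If all users *of $X$* cost at most $\varepsilon B$, then $c(S_\ell)>(1-\varepsilon)B$, which proves (b).

For (c), take an optimal set whose users have positive reward. Split it into the set $X'$ of users costing more than $B/k$ and the remainder $X$. By Lemma 3.2, $|X'|\le2k^2$. So the reward $A$ of Greedy⁺ is at least $r(X')$. With $y=\gamma(1-1/k)$, the preceding paragraph gives $A\ge(1-e^{-y})r(X)\ge\frac y{1+y}r(X)$. Hence
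$$OPT\le\Big(2+\frac1y\Big)A=\Big(2+\Gamma+\frac\Gamma{k-1}\Big)A\le(\Gamma+3)A.\qquad\square$$

If pairs are checked only in $G_0$, as in [5], we can apply Lemma 3.2 to an optimal set to get (3.1) with $1/(2k-1)$ in place of $\gamma$. Parts (a) and (b) then hold with that constant.

## 4 Instances That Hide Their Violations

We construct the instances in two steps. A unique game is turned into a *template*, which is a triple of distributions. The template is then turned into a user-thread graph. We describe the second step first.

**4.1 From Templates to Threads** A *template* consists of a finite probability space $(\Omega,\pi)$ of full support, distributions $D^+$ and $D^-$ on $\Omega^k$, and a distribution $D^0$ on $\Omega^2$. For $f:\Omega\to[0,1]$ put
$$R(f)=1-\mathbb E_{D^+}\prod_{a=1}^k(1-f(\omega_a)),\qquad C(f)=1-\mathbb E_{D^-}\prod_{a=1}^k(1-f(\omega_a)),$$
$$Q(f)=\mathbb E_{D^0}f(\omega_1)f(\omega_2).$$
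We require three properties:

- All one-coordinate marginals of $D^+$, $D^-$ and $D^0$ equal $\pi$.
- $D^+$ and $D^-$ have the same two-coordinate marginals.
- $Q(f)\ge(\mathbb E_\pi f)^2$ for all $f$.

Let $\eta\le1/(2k^2)$ be the reciprocal of an integer, and let $B=O(1)$ be a positive rational budget. Let $N$ be a common denominator of $B$ and all the probabilities of the template. Choose an integer $M\ge24k^5N^2/\eta^3$.

The *core users* are the elements of $\Omega\times[M]$. A distribution on tuples $(\omega_a)$ defines a random thread: draw a tuple, draw *distinct* indices $n_a\in[M]$ uniformly, and let the participants be the users $(\omega_a,n_a)$. We include four families of threads. Within each family, weights are proportional to probabilities.

| Distribution | Type | Total weight |
|---|---|---|
| $D^+$ | important | $1$ |
| $D^0$ | important | $\eta$ |
| $D^-$ | unimportant | $1-\eta$ |
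| $\pi$ (one participant) | unimportant | $(k+2)\eta$ |

Every core user $u=(\omega,n)$ has
$$r(u)=c(u)=(k+2\eta)\pi(\omega)/M\le\eta B.$$
We also add $1/\eta$ *decoys*. Each has only private threads, of cost $\eta B$ and reward $(1+\eta/2)\eta B$.

For fixed $k$ and $\eta$, all weights have a common denominator polynomial in $N$ and $M$. Scaling the budget and using parallel threads therefore gives an equivalent unweighted instance of polynomial size. We keep the weights in the analysis.

Both greedy routines select all the decoys, after which no user fits. Any $2k^2$ users earn no more than the decoys do. So Greedy⁺ earns exactly $(1+\eta/2)B$, and each $G_i$ consists of the whole core and some decoys.

The *profile* of a set of users is the function $f$ for which $f(\omega)$ is the fraction of $\{\omega\}\times[M]$ in the set.

**Lemma 4.1.** *Let $Y$ be a set of users of some $G_i$, with core part $X$ and profile $f$.*

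*(a) If $\max f\le\eta/(2k)$, then $Y$ passes.*

*(b) If $R(f)-C(f)\le\frac\eta2Q(f)$, then $Y$ passes.*

*(c) $r(X)\le R(f)+2\eta$ and $c(X)\ge C(f)-2\eta$.*

*(d) If $f$ is $\{0,1\}$-valued, then $r(X)\ge R(f)$ and $c(X)\le C(f)+(k+2)\eta\,\mathbb E_\pi f$.*

*Proof.* Write $d=d_X(t)$. Let $e^+$, $e^-$ and $e^0$ be the expectations of $\max(d-1,0)$ for a random thread from $D^+$, $D^-$ and $D^0$, respectively. Then
$$\bar r(Y)-r(Y)=e^++\eta e^0,\qquad \bar c(Y)-c(Y)=(1-\eta)e^-.$$
Since $\bar r(Y)\le(1+\eta/2)\bar c(Y)$, inequality (2.1) follows from
$$e^++\eta e^0\ge(1-\eta/2)\,e^-. \tag{4.1}$$

(a) The number $p=\mathbb E\binom d2$ is the same under $D^+$ and $D^-$. The Bonferroni inequalities give $e^-\le p$ and $e^+\ge p-\mathbb E_{D^+}\binom d3$. Given the tuple and two of the indices, a specified third participant lies in $X$ with probability at most $\frac M{M-2}\max f\le3\max f$. Hence
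$$\mathbb E_{D^+}\binom d3\le(k-2)(\max f)\,p\le\eta p/2,$$
which proves (4.1).

(b) If the indices were independent, the values of $e^+$, $e^-$ and $e^0$ would be $k\mathbb E_\pi f-R(f)$, $k\mathbb E_\pi f-C(f)$ and $Q(f)$. Independent indices collide with probability at most $k^2/M$. So the true values differ from these by at most $k^3/M$ each. By (a), we may assume $\max f>\eta/(2k)$, and thus $\mathbb E_\pi f\ge\eta/(2kN)$. Then
$$e^++\eta e^0-e^-\ge C(f)-R(f)+\eta Q(f)-\frac{3k^3}M\ge\frac\eta2\Big(\frac\eta{2kN}\Big)^2-\frac{3k^3}M\ge0 .$$

(c), (d) Threads from $D^+$ and $D^-$ meet $X$ with probabilities within $k^2/M\le\eta$ of $R(f)$ and $C(f)$. There is no error if $f$ is $\{0,1\}$-valued. Both claims now follow from the table. $\square$

**4.2 From Unique Games to Templates** A *game* has a vertex set $W$, labels $[L]$, and a random *step* from each $v\in W$ to a pair $(w,\sigma)$, where $w\in W$ and $\sigma$ is a permutation of $[L]$. The step is drawn uniformly from an explicit list, of the same length for all $v$. We require that $w$ be uniform when $v$ is.

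A partial labeling $\Lambda$ *satisfies* a step if both ends are labeled and $\sigma(\Lambda(v))=\Lambda(w)$. Its *density* is the fraction of labeled vertices. It is *$\kappa$-good* if it is nonempty and a step from a uniformly random labeled vertex is satisfied with probability at least $1-\kappa$.

A *fractional labeling* is a function $I:W\times[L]\to[0,1]$ with $\sum_iI(v,i)\le1$ for each $v$. Define
$$|I|=\mathbb E_v\sum_iI(v,i),\qquad\langle I,J\rangle=\mathbb E_v\sum_iI(v,i)J(v,i),\qquad(PI)(v,i)=\mathbb E_{(w,\sigma)}I(w,\sigma(i)),$$
and $\|I\|^2=\langle I,I\rangle$. Then $PI$ is a fractional labeling with $|PI|=|I|$.

Give $\{0,1\}^L$ the product measure in which each bit is $1$ with probability $q$. Let $\mathsf T_\rho$ be the noise operator that resamples each bit with probability $1-\rho$. We use hypercontractivity in the following form [16, Chapter 10]. For $q,\rho\in(0,1)$ there is $\theta\in(0,\frac12]$, independent of $L$, such that every real function $F$ satisfies
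$$\|\mathsf T_\rho F\|_{2+2\theta}\le\|F\|_2. \tag{4.2}$$

**Lemma 4.2.** *Fix $k\ge3$ and a rational $\kappa\in(0,1)$. There are $K>0$ and $\theta\in(0,\frac12]$, independent of $L$, such that for each fixed $L$ a game can be turned in polynomial time into a template with the following properties. Its probabilities have a polynomially bounded common denominator.*

*(a) If the game has a $\kappa$-good labeling of density $\nu$, then some $f:\Omega\to\{0,1\}$ has*
$$\mathbb E_\pi f\le\nu,\qquad R(f)\ge(1-5k\kappa)\nu,\qquad C(f)\le(\gamma+5k\kappa)\nu.$$

*(b) From any rational $f:\Omega\to[0,1]$, one can compute in polynomial time a fractional labeling $I$ with*
$$|I|\le Q(f),\qquad R(f)-C(f)\le K\,|I|^{1-\theta}\,\|PI\|^{2\theta}.$$

*Proof.* Let $j=\lfloor(k+1)/2\rfloor$, so that $\Gamma=j(k+1-j)/k$. Define two distributions on $\{0,1\}^k$:

- $\mu^-$ is a uniformly random vector with $j$ ones with probability $\gamma$, and is zero otherwise.
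- $\mu^+$ is the all-ones vector with probability $\gamma\frac{j(j-1)}{k(k-1)}$, and a uniformly random unit vector with probability $\gamma\frac{j(k-j)}{k-1}$.

The last two probabilities sum to $\gamma\Gamma=1$. Under both distributions, a given bit is $1$ with probability $q=\gamma j/k\in(0,\frac12]$, and two given bits are both $1$ with probability $\gamma\frac{j(j-1)}{k(k-1)}$. However, $\mu^+$ is always nonzero, while $\mu^-$ is nonzero with probability $\gamma$.

Let $\rho=1-\kappa/2$ and $\Omega=W\times\{0,1\}^L$. Let $\pi$ be the product of the uniform and $q$-biased measures. Permutations act on vectors by $(\sigma x)_{\sigma(i)}=x_i$. A step of the game moves $(v,x)$ to $(w,\sigma x)$ and preserves $\pi$. The corresponding averaging operator $(\mathsf Af)(v,x)=\mathbb E f(w,\sigma x)$ commutes with $\mathsf T_\rho$.

To sample $D^\pm$, choose $v$ uniformly and choose a $k\times L$ matrix with independent columns drawn from $\mu^\pm$. Call its rows $x^1,\dots,x^k$. Independently for each $a$, resample each bit of $x^a$ with probability $1-\rho^2$ to get $y^a$, and take **two** steps from $(v,y^a)$ to get $\omega_a$.

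To sample $D^0$, choose $(v,x)$ from $\pi$. Obtain each of $\omega_1,\omega_2$ by **one** independent step from $(v,x)$.

The marginal requirements hold by construction. With $h=\mathsf Af$, we have $Q(f)=\mathbb E_\pi h^2\ge(\mathbb E_\pi f)^2$. The running time and the denominators are polynomial because $k$ and $L$ are fixed.

(a) Let $f(w,x)=x_{\Lambda(w)}$ if $w$ is labeled, and $f(w,x)=0$ otherwise. Then $\mathbb E_\pi f=q\nu$. Similarly, let $z_a=x^a_{\Lambda(v)}$ if $v$ is labeled, and $z_a=0$ otherwise. The vector $z$ is nonzero with probability $\nu$ under $D^+$ and $\gamma\nu$ under $D^-$. We have $f(\omega_a)=z_a$ unless one of three events occurs:

- The vertex $v$ is labeled and one of the two steps is unsatisfied. This has probability at most $2\kappa\nu$.
- The vertex $v$ is unlabeled and the final vertex is labeled. Both vertices are uniform, so this is as likely as the reverse event, whose probability is at most $2\kappa\nu$.
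- The vertex $v$ is labeled and bit $\Lambda(v)$ is resampled. This has probability at most $\kappa\nu$.

A union bound over $a$ proves (a).

(b) Put $F=\mathsf A\mathsf T_\rho h$ and $g=\mathsf T_\rho F$, and write $g_v=g(v,\cdot)$, and so on. Given $v$ and the matrix, the $\omega_a$ are independent and $\mathbb Ef(\omega_a)=g_v(x^a)$. Let $\partial_i$ denote the value with $x_i=1$ minus the value with $x_i=0$.

Fix $v$, and change the distribution of the columns from $\mu^+$ to $\mu^-$ one at a time. With the other columns fixed, $\prod_a(1-g_v(x^a))$ is a multilinear polynomial in column $i$. Its terms of degree at most two have equal expectations under $\mu^+$ and $\mu^-$. Each remaining coefficient is bounded in absolute value by a product of three of the numbers $|\partial_ig_v(x^a)|$. Every row is $q$-biased throughout this process, so Hölder's inequality gives
$$R(f)-C(f)\le2^k\,\mathbb E_v\sum_i\|\partial_ig_v\|_3^3. \tag{4.3}$$
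Since $|\partial_ig_v|\le1$ and $\partial_ig_v=\rho\,\mathsf T_\rho\partial_iF_v$, inequality (4.2) yields
$$\|\partial_ig_v\|_3^3\le\|\partial_ig_v\|_{2+2\theta}^{2+2\theta}\le\|\partial_iF_v\|_2^{2+2\theta}. \tag{4.4}$$

Let $K_0=1/\big(q(1-q)(1-\rho^2)\big)$ and define $I(w,i)=\|\partial_i\mathsf T_\rho h_w\|_2^2/K_0$. In the $q$-biased Fourier expansion,
$$\sum_i\|\partial_i\mathsf T_\rho h_w\|_2^2=\frac1{q(1-q)}\sum_{S\subseteq[L]}|S|\rho^{2|S|}\,\widehat{h_w}(S)^2\le K_0\|h_w\|_2^2 .$$
So $I$ is a fractional labeling and $|I|\le Q(f)$. By convexity, $\|\partial_iF_v\|_2^2\le K_0(PI)(v,i)$. Combining this with (4.3), (4.4) and Hölder's inequality gives
$$R(f)-C(f)\le K\,\mathbb E_v\sum_i(PI)(v,i)^{1+\theta}\le K\,|PI|^{1-\theta}\|PI\|^{2\theta},$$
where $K=2^kK_0^{1+\theta}$. Finally, $|PI|=|I|$. $\square$

The different walk lengths are what make (b) work. The labeling $I$ is read from $h=\mathsf Af$, so its mass is paid for by the two-participant threads. The remaining step supplies the operator $P$.

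**Lemma 4.3.** *Fix $k\ge3$ and $\varepsilon\in(0,1)$. There are rational $\kappa,\tau\in(0,1)$ with the following property. For each fixed $L$, given a game and a number $\nu\in\{1/|W|,2/|W|,\dots,1\}$, one can construct in polynomial time a BMOC instance such that:*

1. *Every thread has at most $k$ participants, every user costs at most $\varepsilon B$, and Greedy⁺ earns at most $(1+\varepsilon)B$.*
2. *Every set of at most $|U|^{1-\varepsilon}$ users passes in every $G_i$.*
3. *If the game has a $\kappa$-good labeling of density $\nu$, then $OPT\ge(\Gamma-\varepsilon)B$.*
4. *From any set that fails in some $G_i$, one can compute in polynomial time a fractional labeling with $\|PI\|^2>\tau|I|$.*
5. *If $\nu=1$ and all fractional labelings satisfy $\|PI\|^2\le\tau$, then $OPT\le(1+\varepsilon)B$.*

*Proof.* Choose $\kappa$ so that $(1-5k\kappa)/(\gamma+6k\kappa)\ge\Gamma-\varepsilon$. Choose $\eta\le\min\{\kappa/2,\,1/(2k^2),\,\varepsilon\gamma/6\}$ with $1/\eta$ an integer. Then choose $\tau$ so that $K\tau^\theta\le\eta/2$.

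Apply Section 4.1 to the template of Lemma 4.2 with $B=(\gamma+6k\kappa)\nu$. Take a polynomially bounded $M$ that also satisfies $M^\varepsilon\ge4kN/\eta$. Item 1 was shown in Section 4.1.

Since $|U|\le2NM$, we have $|U|^{1-\varepsilon}\le\eta M/(2k)$. Lemma 4.1(a) gives item 2.

Lemmas 4.2(a) and 4.1(d) give a set of cost at most $B$ and reward at least $(1-5k\kappa)\nu$. This proves item 3.

For item 4, let $f$ be the profile of a failing set, and compute $I$ by Lemma 4.2(b). By Lemma 4.1(b),
$$\tfrac\eta2|I|\le\tfrac\eta2Q(f)<R(f)-C(f)\le K|I|^{1-\theta}\|PI\|^{2\theta}.$$
Hence $I\ne0$ and $\|PI\|^2>\tau|I|$.

In item 5, every profile satisfies $R(f)-C(f)\le\eta/2$. By Lemma 4.1(c), every core set $X$ has $r(X)\le c(X)+5\eta$. Allowing decoys and using $B\ge\gamma$, we get $OPT\le(1+\eta/2)B+5\eta\le(1+\varepsilon)B$. $\square$

## 5 The Overlap Condition Is Difficult to Test

Throughout this section, fix $k\ge3$ and $1\le F<\Gamma_k$. We apply Lemma 4.3 with any $\varepsilon$ small enough that $F(1+\varepsilon)<\Gamma-\varepsilon$. A test that certifies $F$ must then reject whenever item 3 applies. By item 1, all the lower bounds hold even if unimportant threads also have at most $k$ participants and every user costs at most $\varepsilon B$.

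**5.1 Larger Sets and Better Searches** We use UGC [10] in the following form. For all $\kappa',\delta>0$ there is an $L$ for which it is NP-hard to distinguish these two cases for a game on a regular loopless multigraph:

- Some labeling satisfies at least a $1-\kappa'$ fraction of the steps.
- No labeling satisfies more than a $\delta$ fraction of the steps.

The usual biregular bipartite form [11] gives this one by cloning vertices until the two sides have equal size. We may assume $L\ge1/\delta$, since a random labeling satisfies a $1/L$ fraction in expectation.

For a fractional labeling $I$ of any game, $J=(I+PI)/2$ is a fractional labeling with
$$|J|=|I|,\qquad\langle J,PJ\rangle\ge\|PI\|^2/4, \tag{5.1}$$
because $J\ge PI/2$ and $PJ\ge PI/2$ pointwise. To *round* $J$, independently give each vertex $v$ the label $i$ with probability $J(v,i)$, leaving it unlabeled with the remaining probability. The expected density is $|J|$. In a loopless game, the expected fraction of satisfied steps is $\langle J,PJ\rangle$.

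**Theorem 5.1.** *For every $\varepsilon\in(0,1)$, consider the $k$-bounded instances in which all sets of at most $|U|^{1-\varepsilon}$ users pass in every $G_i$.*

*(a) Greedy⁺ earns less than $OPT/F$ on some of them.*

*(b) Assuming UGC, it is NP-hard to approximate BMOC within factor $F$ on them.*

*Proof.* Decreasing $\varepsilon$ only shrinks the class, so we may take it small. For (a), apply Lemma 4.3 to the game with one vertex and one label.

For (b), take $\kappa'=\kappa$, $\delta=\tau/4$ and $\nu=1$. In the first case of UGC, item 3 gives $OPT\ge(\Gamma-\varepsilon)B$. In the second, (5.1) and rounding give $\|PI\|^2\le\tau$ for all $I$. Item 5 then gives $OPT\le(1+\varepsilon)B$. $\square$

A game of low value may still contain a tiny satisfiable region, and such a region may produce a failing set. To handle witness tests, we therefore collect many witnesses.

**Theorem 5.2.** *Assume UGC and $\mathrm P\ne\mathrm{NP}$. No witness test certifies factor $F$.*

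*Proof.* Suppose that one does. Take a game $\mathcal U$ from UGC with $\kappa'=\kappa/3$ and $\delta<\tau\kappa/24$. In particular, $L\ge8/\tau$. We grow a partial labeling, initially empty, with domain $Z$. We maintain that it satisfies at least a $\frac\tau8|Z|/|W|$ fraction of all steps.

While $|Z|<\kappa|W|/3$, form a game $\mathcal U_Z$ by giving a uniformly random permutation to every step with an end in $Z$. Explicitly, each list entry is replaced by $L!$ entries. Run the test on the instance built from $\mathcal U_Z$ with $\nu=1$. If it accepts, stop and report that $\mathcal U$ has low value.

If it rejects, item 4 and (5.1) give a fractional labeling $J$ with $\langle J,P_ZJ\rangle>\frac\tau4|J|$, where $P_Z$ is the operator of $\mathcal U_Z$. The steps with random permutations contribute at most $|J|/L\le\frac\tau8|J|$ to this inner product. So the restriction $J'$ of $J$ to $W\setminus Z$ satisfies, in the original game,
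$$\langle J',PJ'\rangle-\tfrac\tau8|J'|>0 .$$
Round $J'$ by the method of conditional expectations. This gives a partial labeling of $W\setminus Z$ whose satisfied fraction strictly exceeds $\tau/8$ times its density. It is therefore nonempty, and adding it preserves the invariant.

The loop runs at most $|W|$ times. If it reaches $|Z|\ge\kappa|W|/3$, the labeling satisfies at least a $\tau\kappa/24>\delta$ fraction of the steps. We then correctly report high value.

Conversely, suppose that $\mathcal U$ has high value. Its best labeling fails at most a $\kappa/3+2|Z|/|W|\le\kappa$ fraction of the steps of each $\mathcal U_Z$. By item 3, the test never accepts. Thus we distinguish the two cases in polynomial time. $\square$

**5.2 Tests without Witnesses** For a regular graph $H$ on vertex set $V$, let $\Phi_H(\delta)$ be the minimum, over nonempty $S$ with $|S|\le\delta|V|$, of the probability that a random edge from a uniform vertex of $S$ leaves $S$. We assume the following.

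> **Small-Set Expansion Hypothesis (SSEH).** For every $\zeta>0$ there is $\delta>0$ such that no polynomial-time algorithm distinguishes $\Phi_H(\delta)\le\zeta$ from $\Phi_H(\delta)\ge1-\zeta$.

This is the hypothesis of Raghavendra and Steurer [18], with $\Phi_H$ defined as in [4]. The original formulation considers only sets of measure exactly $\delta$. Our proof needs the smaller sets as well.

We may assume that $H$ is large. We may also assume $\delta\le\zeta$, since otherwise a random set of $\lfloor\delta|V|\rfloor$ vertices rules out the second case. The next construction follows the reduction to unique games in [18]. What we need from it is a soundness bound proportional to $|I|$.

**Lemma 5.1.** *For all $\kappa,\tau\in(0,1)$ there is $\zeta>0$ such that, for each fixed $\delta\le\zeta$, a sufficiently large regular graph $H$ can be turned in polynomial time into a game with a fixed label set and the following properties.*

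*(a) If $\Phi_H(\delta)\le\zeta$, the game has a $\kappa$-good labeling.*

*(b) If $\Phi_H(\delta)\ge1-\zeta$, every fractional labeling satisfies $\|PI\|^2\le\tau|I|$.*

*Proof.* Put $b=\lceil6/\kappa\rceil$, $\lambda=\tau/4$, $p=\lceil8b^2/\lambda\rceil$ and $\zeta=\min\{\tau/b^2,\ \lambda^2/(2p)\}$. Let $s=\lceil1/(b^2\delta)\rceil$ and $L=bs$. Then
$$1/s\le b^2\delta\le\tau,\qquad L\delta\le2/b.$$

Let $W=V^L$. To step from $v$, choose a uniform set $A\subseteq[L]$ of size $s$. Replace the coordinates in $A$ by independent uniform vertices, and move every other coordinate independently to a random neighbour. Call the result $z$. Output $(\sigma z,\sigma)$ for a uniform permutation $\sigma$. This preserves the uniform distribution.

(a) Let $S$ attain $\Phi_H(\delta)$. Give $v$ the label $i$ if $v_i$ is its only coordinate in $S$. Conditioned on this label, the coordinates are independent, with $v_i$ uniform in $S$ and the others uniform outside $S$. The step is satisfied unless $i\in A$, or $v_i$ moves out of $S$, or another coordinate enters $S$. The total probability of these events is at most $1/b+\zeta+2\delta L\le6/b\le\kappa$.

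(b) Let $P_H$ be the random walk operator of $H$. We first claim that
$$\mathbb E(P_Hg)^2\le\tau\,\mathbb Eg\quad\text{whenever } g:V\to[0,1]\text{ and }\mathbb Eg\le b^2\delta. \tag{5.2}$$
Put $h=P_Hg$, and let $S$ be the set of vertices where $g$ or $h$ exceeds $\lambda$. Its measure $\mu$ is at most $2\mathbb Eg/\lambda$. Since $H$ is large, $S$ splits into at most $p$ parts of measure at most $\delta/2$. Apply the expansion assumption to the union of each ordered pair of parts. This shows that a random edge $(x,y)$ has both ends in $S$ with probability at most $2p\zeta\mu$. Moreover,
$$h(x)g(y)\le\lambda g(y)+\lambda h(x)+1_S(x)1_S(y).$$
Averaging over edges gives $\mathbb Eh^2\le(2\lambda+4p\zeta/\lambda)\,\mathbb Eg\le\tau\,\mathbb Eg$, which proves (5.2).

Now let $I$ be a fractional labeling, and put $\bar I(z,i)=\mathbb E_\sigma I(\sigma z,\sigma(i))$. This is a fractional labeling, and it is unchanged when the same permutation is applied to $z$ and to $i$. Let $I_A(v,i)=\mathbb E[\bar I(z,i)\mid v,A]$. Then $PI=\mathbb E_AI_A$ and $|I_A|=|I|$. By convexity, it suffices to prove that for each $A$ and $i$,
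$$\mathbb E_vI_A(v,i)^2\le\tau\,\mathbb E_vI_A(v,i). \tag{5.3}$$

If $i\in A$, the $s$ resampled coordinates are exchangeable. Hence $I_A(v,i)\le1/s\le\tau$, and (5.3) follows.

If $i\notin A$, fix all coordinates of $v$ except $v_i$. Let $g(x)$ be the expectation of $\bar I(z,i)$ when $z_i$ is set to $x$ and the other coordinates are generated as usual. Then $I_A(v,i)=(P_Hg)(v_i)$. For uniform $x$, the coordinates in $A\cup\{i\}$ are exchangeable, so $\mathbb Eg\le1/(s+1)\le b^2\delta$. Applying (5.2) and averaging over the fixed coordinates gives (5.3). $\square$

**Theorem 5.3.** *Assume SSEH in the form above. No test certifies factor $F$.*

*Proof.* Suppose that one does. Take $\kappa$ and $\tau$ from Lemma 4.3, then $\zeta$ from Lemma 5.1, and then $\delta$ from SSEH. Given $H$, build its game and run the test on the $|W|$ instances of Lemma 4.3, one for each $\nu$.

If $\Phi_H(\delta)\le\zeta$, item 3 applies to at least one instance, and the test rejects it. If $\Phi_H(\delta)\ge1-\zeta$, then Lemma 5.1(b) and item 4 show that no set fails in any $G_i$ of any of the instances. They all satisfy the overlap condition, so the test accepts them all. This distinguishes the two cases, contrary to SSEH. $\square$

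Since $\Gamma_k\to\infty$, under the same assumptions the tests in Theorems 5.2 and 5.3 certify no constant factor for Greedy when thread sizes are unrestricted.

## 6 Open Problems and Further Remarks

Under our assumptions, the best certifiable factor lies between $\Gamma_k$ and $\Gamma_k+3$. Its exact value remains open, and the gap matters mainly for small $k$. We also do not know whether Theorem 5.3 follows from UGC and $\mathrm P\neq\mathrm{NP}$ alone.

Theorem 3.1 requires every pair to pass. A small fraction of the EIN pairs fail [5, Table 1], so the theorem does not apply directly to those data. However, without any assumption on pairs, the proof of Lemma 3.1 gives
$$r(X)\le\Gamma\lambda\,c(X)+\frac2k\sum_{\{u,v\}\subseteq X}\max\big\{0,\ \min(\lambda_u,\lambda_v)\,o^-_{uv}-o^+_{uv}\big\}.$$
It would be useful to measure this error term on listserv data.
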